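\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}

\title{Subpacketization of Capacity Achieving Uncoded PIR When Servers Leave and Join}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from $N$ non-colluding servers, each storing an uncoded fraction $\mu=t/N$ of every file. Shrivastava and Sarvepalli used tactical configurations to achieve capacity with at most $N$ subfiles per file. We ask whether such linear subpacketization can be kept when up to $s$ servers leave, one at a time and in an unknown order. After each departure only the lost copies are rewritten, and the new placement must again achieve capacity with replication $t$. Subfiles may have unequal sizes and may be recut between departures. For constants $\beta,\gamma>0$, for $N^{\gamma}\le t\le(1-\beta)N$, and for $1\le s\le cN$ with a small $c=c(\beta)>0$, we prove that the optimal subpacketization is $\Theta(N\min\{s,1/\mu\})$. Thus, at every fixed $\mu<1$, linear subpacketization can be kept through a constant fraction of departures, and it is necessary even for one. The construction also accepts replacement servers. For fixed $t\ge2$ and $s\le\min\{N/2,N-t\}$ we prove the lower bound $\Omega(\min\{sN,N^{2-1/t}\})$. Finally, if files are cut only once and the placement depends only on which servers are absent, then exponentially many subfiles are needed at fixed $\mu<1$ and $s=\lfloor cN\rfloor$.
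\end{abstract}

\section{Introduction}

A private information retrieval (PIR) protocol lets a user obtain one of $F$ files from a cluster of servers while hiding the index of that file from each server \cite{chor}. Its rate is the file size divided by the amount downloaded, and the best rate is the capacity. When the servers hold only uncoded parts of the files, a standard method cuts each file into subfiles, stores each subfile on $t$ servers, and runs one small protocol per subfile. The number of subfiles is the subpacketization.

Clusters change over time. When a server leaves, the copies that it held must be recreated, and one would like to move no other data. To stay at capacity, those copies must be shared exactly equally among the remaining servers. This tends to break the files into more and more pieces. We study how much of this fragmentation is unavoidable.

\noindent
{\em Previous work.}
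Sun and Jafar \cite{sun} found the capacity for fully replicated servers. Attia \textit{et al.} \cite{attia} found it for $N$ servers storing an uncoded fraction $t/N$, using $\binom Nt$ subfiles. Woolsey \textit{et al.} \cite{woolsey} obtained a linear number of subfiles. Shrivastava and Sarvepalli \cite{ss} obtained $N/\gcd(N,t)$ subfiles from tactical configurations and asked for bounds on the subpacketization needed at capacity. Zhu \textit{et al.} \cite{zhu} characterized the capacity achieving placements and reduced the count further with unequal sizes. In all these works the set of servers is fixed.

Changing clusters have been studied outside PIR. Krishnan \textit{et al.} \cite{kln} rebalance replicated data using $N!/t!$ subfiles, and Chandramouli \textit{et al.} \cite{cvk} treat cyclic placements. Their cost is the number of broadcast transmissions, whereas we constrain the data written. The closest work is that of Dau \textit{et al.} \cite{dau} on elastic computing. Their task allocations are tactical configurations, and their zero-waste transitions correspond to our repairs. From them we take the use of Hall's theorem, the use of small pairwise intersections to satisfy it, and the treatment of arrivals as reversed departures. They work with a fixed number of equal tasks. Divisibility makes that number exponential when the range of cluster sizes has linear length (Remark~\ref{rem:equal}).

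\noindent
{\em Contributions.}
Let $v^*(N,t,s)$ be the least subpacketization that can be maintained at capacity through any $s$ departures when only lost copies are rewritten. Unequal sizes and recutting are allowed, and $t\ge2$.

For $t\le(1-\beta)N$ and $s\le c(\beta)N$ we give a scheme with $O(N\min\{s,N/t\})$ subfiles (Theorem~\ref{th:upper}). The term $sN$ comes from a routine flow argument. The main point is that the growth can be stopped at $O(N^2/t)$, by using later departures to undo the cuts forced by earlier ones.

We prove a lower bound for all strategies (Theorem~\ref{th:lower}). In the same range it matches the construction up to a constant when $t\ge N^{\gamma}$, and up to $O(\log N)$ when $t\ge\log_2N$. For fixed $t$ it matches when $s\le N^{1-1/t}$, and a gap remains beyond that. Within this range, and for $s\to\infty$, the linear subpacketization of \cite{ss} can be kept if and only if $t/N$ stays bounded away from zero.

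Lastly, rules in the style of consistent hashing, which cut once and ignore the order of departures, need a number of subfiles exponential in $s$ when $t+s\le(1-\Omega(1))N$ (Theorem~\ref{th:memoryless}).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:scheme} gives the construction. Section~\ref{sec:performance} proves the lower bounds and compares the schemes, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

We write $[N]=\{1,\dots,N\}$, and $S+a$ and $S-a$ for $S\cup\{a\}$ and $S\setminus\{a\}$. The sets $S-a$ with $a\in S$ are the \emph{facets} of $S$. Throughout, $\mu=t/N$ and $t\ge2$ is an integer.

\subsection{Setup for PIR}

There are $F\ge2$ independent files of $L$ bits each, and $n$ non-colluding servers. Each server stores at most a fraction $t/n$ of the bits of each file, and all files are placed in the same manner. The user sends one query to each server and must decode the desired file from the answers. The distribution of each query must not depend on which file is desired. The only fact about PIR that we need is the following.

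\begin{theorem}[{\cite[Theorem~2]{attia}, \cite[Lemma~1 and Theorem~2]{zhu}}]\label{th:known}
For $2\le t\le n$, the least download cost per desired bit is $\sum_{f=0}^{F-1}t^{-f}$. A placement supports a protocol with this cost, for a suitable $L$, if and only if every bit is stored on exactly $t$ servers and every server stores exactly a fraction $t/n$ of each file.
\end{theorem}

For such a placement it suffices, as in \cite{ss}, to run the protocol of \cite{sun} independently on each subfile.

\subsection{Designs and repairs}

We identify the positions in a file with $[0,1)$ and measure amounts of data by length.

\begin{definition}[Balanced placement]
A placement on $n$ servers cuts $[0,1)$ into finitely many intervals with rational endpoints and gives each a \emph{replica set} of $t$ servers. All data with the same replica set $S$ form one \emph{subfile}, of size $\alpha(S)$. The subpacketization $v$ is the number of sets $S$ with $\alpha(S)>0$. The placement is \emph{balanced} if $\sum_{S\ni a}\alpha(S)=t/n$ for every server $a$.
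\end{definition}

By Theorem~\ref{th:known}, balanced means capacity achieving. The tactical configurations of \cite{ss} are the balanced placements whose intervals have equal lengths.

Suppose that server $e$ leaves. To keep the download cost with the least storage, we need a balanced placement on the $n-1$ survivors. They hold $t-t/n$ in total and must come to hold $t$. So at least $t/n$ must be written, with equality exactly when no survivor discards anything.

\begin{definition}[Repair]
A repair after the departure of $e$ changes a balanced placement into a balanced placement on the survivors without removing data from any survivor. Thus data with replica set $S\not\ni e$ keep that set, data with replica set $S\ni e$ get sets of the form $S-e+a$, and each survivor receives exactly
\begin{equation}\label{eq:eps}
\eps=\frac{t}{n-1}-\frac tn=\frac{t}{n(n-1)}.
\end{equation}
\end{definition}

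\begin{definition}[Strategy]
Let $1\le s\le N-t$. A strategy consists of a balanced placement on $[N]$ and a rule that chooses a repair after each of up to $s$ successive departures, knowing only the past. Its subpacketization is the largest $v$ of any placement that it can reach. The minimum over all strategies is $v^*(N,t,s)$.
\end{definition}

Strategies always exist. The placement of \cite{attia}, with all $t$-sets equally weighted, is repaired by dividing each affected subfile equally among the servers that lack it.

\begin{remark}[Arrivals]
A strategy also handles any sequence of departures and arrivals, however long, that keeps the cluster size in $[N-s,N]$. An arriving server takes the role of the most recently departed server that has not been replaced, and that repair is undone. Only the new server receives data, and no new placement is reached.
\end{remark}

\begin{remark}[File size]
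A strategy reaches finitely many placements, so one value of $L$ serves them all. We bound the number of subfiles and do not optimize $L$. Exact balance forces $n\mid tL$ at every cluster size $n$, for any strategy.
\end{remark}

\section{Repairable Storage from Designs}\label{sec:scheme}

Fix $\beta>0$, which we may decrease so that it is rational and at most $1/2$. In this section $t\le(1-\beta)N$ and $1\le s\le cN$. Put
\[
\rho=\beta/20,\qquad k=\lceil 10/(\beta^2\rho)\rceil,\qquad \delta=1/k.
\]
We next choose a sufficiently large integer $K$, and then a sufficiently small $c\in(0,\beta/2]$. All these constants depend only on $\beta$. Since $N\ge1/c$, we may assume that $N$ is large. At every repair,
\begin{equation}\label{eq:epsrange}
\frac{\mu}{N}\le\eps\le\frac{\mu}{(1-c)^2N},
\end{equation}
and the total amount that a server receives in all repairs is at most
\begin{equation}\label{eq:received}
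\frac{t}{N-s}-\frac tN\le2c\mu .
\end{equation}

\subsection{Proposed storage scheme}

Most of the data will be placed by a design in which no two servers overlap much more than average.

\begin{lemma}\label{lem:design}
Let $R=24k$. For large $N$ there is a list $\D$ of at most $RN$ subsets of $[N]$ of size $t$ such that a uniformly chosen member $S$ satisfies, for all $a\ne b$,
\begin{equation}\label{eq:design}
|\Pr(a\in S)-\mu|\le\delta\mu,\quad \Pr(a,b\in S)\le\mu(\mu+\delta).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $r=Rt$, $m=\lfloor N/t\rfloor$ and $\pi=m\mu$. Then $\pi\ge1/2$ and $1-\pi\le\mu$. Let $\D$ consist of $r$ independent, uniformly random collections of $m$ disjoint $t$-sets. The number of collections that miss $a$ is binomial with success probability $1-\pi$. The number that put $a,b$ in a common set is binomial with success probability at most $\pi\mu$. If all these counts are within $\delta r/2$ of their means, division by $|\D|=r\pi/\mu$ gives \eqref{eq:design}.

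If $t\ge\sqrt N$, a given count fails with probability at most $2\exp(-\delta^2r/2)$, by Hoeffding's inequality. If $t<\sqrt N$, its mean is below $\delta r/2$. It then fails only by exceeding $\delta r/2$, which has probability at most
\[
2^r\mu^{\delta r/2}\le(2N^{-\delta/4})^r\le N^{-\delta r/8}\le N^{-3}.
\]
A union bound over at most $N^2$ counts finishes the proof.
\end{IEEEproof}

The file is cut into intervals called \emph{cells}. Choose the cell size $w$ so that $(1-\rho)/|\D|$ is an integer multiple of $w$ and
\begin{equation}\label{eq:w}
\frac{\mu}{2KN}\le w\le\frac{\mu}{KN}.
\end{equation}
This is possible for $K\ge2R$. By \eqref{eq:epsrange}, $w\le\eps/K$.

Let $g=2^d$ be the largest power of two that is at most $\max\{1,\beta t/100\}$. Then
\[
\beta t/200\le g\le\min\{t,\beta N/100\}.
\]
Partition $[N]$ into $\lceil N/g\rceil$ \emph{groups} of at most $g$ servers. Within each group, give the servers distinct labels with bits numbered $0,\dots,d-1$. For distinct $e,a$ in one group, let $\ell(e,a)$ be the highest bit in which their labels differ. Given one of the two servers and the value $\ell=\ell(e,a)$, there are at most $2^\ell$ choices for the other.

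\begin{algorithm}[H]
\caption{Initial placement}\label{alg:storage}
\begin{algorithmic}[1]
\STATE \emph{Main cells.} Give each member of $\D$ data of size $(1-\rho)/|\D|$, cut into cells of size $w$.
\STATE \emph{Outer cells.} For each group $G$, order $[N]\setminus G$ cyclically. For each starting position, let $I$ be the next $t-|G|$ servers, and create $\lceil10/\beta\rceil$ cells of size $w$ with replica set $G\cup I$.
\STATE \emph{Inner cells.} For each group $G$, each \emph{level} $0\le\ell<d$ and each $b\in\{0,1\}$, create a \emph{class} $(G,\ell,b)$ of $4\cdot2^\ell$ cells of size $w$. Their replica set is any $t$-set whose members in $G$ are exactly the servers with bit $\ell$ equal to $b$.
\STATE \emph{Filler cells.} Let $u_a$ be $\mu$ minus the amount placed on $a$ so far. View the unplaced data as a circle, and wind consecutive arcs of lengths $u_1,\dots,u_N$ around it. Server $a$ stores the $a$th arc. Cut each of the at most $N$ resulting segments into cells of size $w$ and at most one smaller cell.
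\end{algorithmic}
\end{algorithm}

Step 4 is the wrap-around rule of McNaughton \cite{mcn}.

\begin{lemma}\label{lem:initial}
Algorithm~\ref{alg:storage} gives a balanced placement with at most $1/w+N$ cells. If Steps 2 and 3 are omitted, it gives a balanced placement with $v\le(R+1)N$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:design}, the amount of main data on a server is within $\delta\mu$ of $(1-\rho)\mu$. A server holds at most $\lceil10/\beta\rceil(N+t\lceil N/g\rceil)$ outer cells, and there are at most $8g\lceil N/g\rceil$ inner cells in all. Both numbers are $O_\beta(N)$, independently of $K$. By \eqref{eq:w}, Steps 2 and 3 therefore put at most $\delta\mu$ on each server when $K$ is large. With or without these steps,
\[
(\rho-2\delta)\mu\le u_a\le(\rho+\delta)\mu .
\]
The circle has length $M=\frac1t\sum_au_a\ge\rho-2\delta$. Since $3\delta\le\beta\rho$, we get $u_a\le(\rho+\delta)(1-\beta)\le M$. So no arc overlaps itself, and every point of the circle lies on exactly $t$ distinct servers. Both counts follow from the construction.
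\end{IEEEproof}

\subsection{Proposed repair scheme}

Main cells and filler cells are never cut. Since $\eps$ need not be a multiple of $w$, some other cells must be. An outer or inner cell is either \emph{whole}, with one replica set, or \emph{split} into two parts with replica sets $B+y$ and $B+z$. We call $y$ and $z$ its \emph{ends}.

When a server $e\in B$ leaves, a split cell can be \emph{merged}. Each end receives the part that it lacks, and the cell becomes whole with replica set $B-e+y+z$. Alternatively, both parts can be sent to one new server, which keeps the ends unchanged. When the end $y$ leaves, the cell can be merged by sending the part on $y$ to $z$.

Merging prescribes the recipients, and a server may receive only $\eps$ in one repair. The groups and classes are arranged so that a bounded number of merges per recipient suffices. We maintain two invariants for every group $G$.

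\begin{enumerate}
\item[I1)] The ends of the split outer cells of $G$ lie outside $G$, and each server is an end of at most two of them.
\item[I2)] Each split inner cell of $G$ has one end in $G$, its \emph{owner}, and one end outside $G$, its \emph{anchor}. Owners are distinct within each class, and anchors are distinct over all classes of $G$. A class of level $\ell$ has at most $2^{\ell+1}$ split cells.
\end{enumerate}

In particular, $G$ has at most $N$ split outer cells and at most $4g$ split inner cells. Initially no cell is split.

Let $e$ be the departing server and let $G$ be its group. A class $(G,\ell,b)$ is \emph{hit} if bit $\ell$ of $e$ equals $b$. From the start, $e$ has held every outer cell of $G$ and every cell of a hit class in full.

\begin{algorithm}[H]
\caption{Repair after the departure of $e\in G$}\label{alg:repair}
\begin{algorithmic}[1]
\STATE \emph{Merge.} Merge all split outer cells of $G$ and all split inner cells owned by $e$. For each survivor $a\in G$, consider the split cells that it owns in hit classes. Merge the two of lowest level (all of them if there are fewer), and also the one of level $\ell(e,a)$ if there is one.
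\STATE \emph{Reserve.} Join the survivors outside $G$ into a path, following their cyclic order. For each edge, reserve an outer cell of $G$ held by neither endpoint. For each survivor $a\in G$, reserve a cell not held by $a$ in the hit class of level $\ell(e,a)$, and join $a$ to an anchor for it. This is a survivor outside $G$ that does not hold the cell and anchors no other split or reserved cell of $G$. The reserved cells are distinct and were whole before this repair.
\STATE \emph{Carry.} Treat the other non-main cells with data on $e$ one by one. A split outer cell with end $e$ is first \emph{retired}, meaning that its two parts become filler cells. Send all that $e$ held of the cell to one survivor that holds none of the cell and has so far received less than $\eps/2$ in this repair. For an inner cell of a group $G'$, the recipient must also lie outside $G'$ and not be an anchor for $G'$. If $e$ was the anchor of the cell, the recipient replaces it.
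\STATE \emph{Split.} The edges of Step 2 form a tree on the survivors. Root it outside $G$ and process each non-root vertex after its children. Give the vertex an amount in $[0,w)$ of the cell reserved for its parent edge, chosen so that the amount it still needs is a multiple of $w$. Give the rest of that cell to the parent.
\STATE \emph{Complete.} Send each main cell on $e$ to a survivor that lacks it, so that every survivor has received exactly $\eps$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and subpacketization of the proposed scheme}

The next lemma holds for both versions of Algorithm~\ref{alg:storage}, whichever repairs have been made before.

\begin{lemma}\label{lem:hall}
Consider one of the first $s$ departures, that of server $e$. Let $X$ be a nonempty set of survivors with $|X|<t$. Then the main data on $e$ that are missing from at least one server of $X$ have size at least $|X|\eps$.
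\end{lemma}

\begin{IEEEproof}
Server $e$ initially held at least $(1-2\rho)\mu$ of main data, and we count only these data.

Suppose that $|X|\le k$, and pick $a\in X$. By \eqref{eq:received} and \eqref{eq:design}, at most $(\mu+\delta+2c)\mu$ of the data are now on $a$. The rest have size at least
\[
(\beta-2\rho-\delta-2c)\mu\ge\beta\mu/2\ge k\eps .
\]

Otherwise pick $Y\subseteq X$ with $|Y|=k$. For uniform $S\in\D$ put $Z=|S\cap Y|/k$. By \eqref{eq:design},
\begin{align*}
\mathbb E(Z-\mu)^2&\le\frac{(1+\delta)\mu}{k}+\mu(\mu+\delta)-2(1-\delta)\mu^2+\mu^2\\
&\le5\delta\mu .
\end{align*}
If $Y\subseteq S$ then $Z-\mu\ge\beta$. Hence $\Pr(Y\subseteq S)\le5\delta\mu/\beta^2\le\rho\mu/2$. The servers of $Y$ have since received at most $2ck\mu\le\rho\mu/2$ in total. So at least $(1-3\rho)\mu$ of the data are missing from some server of $Y$. By \eqref{eq:epsrange}, for small $c$,
\[
|X|\eps\le t\eps\le\frac{(1-\beta)\mu}{(1-c)^2}\le(1-3\rho)\mu .
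\]
\end{IEEEproof}

We use the following standard form of Hall's theorem. Consider a bipartite transportation problem in which total supply equals total demand. It is feasible if every set of sinks demands at most the total supply of its neighbours. In that case it has a solution whose support is a forest, and it has an integral solution if the supplies and demands are integers.

\begin{theorem}[Repairable placements]\label{th:upper}
For every $\beta>0$ there are $c,C>0$ such that, for $2\le t\le(1-\beta)N$ and $1\le s\le cN$,
\[
v^*(N,t,s)\le CN\min\{s,N/t\}.
\]
\end{theorem}

\begin{IEEEproof}
We first prove the bound $O(sN)$. Start from Algorithm~\ref{alg:storage} without Steps 2 and 3. A repair is a transportation problem. The sources are the subfiles on $e$, the sinks are the survivors, each with demand $\eps$, and a subfile is adjacent to the survivors that lack it. Lemma~\ref{lem:hall} gives Hall's condition for sets of fewer than $t$ sinks. Any other set of sinks is adjacent to all sources. A solution supported on a forest raises $v$ by less than $N$. Therefore $v\le(R+1+s)N$ throughout.

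For the bound $O(N^2/t)$ we use Algorithms~\ref{alg:storage} and~\ref{alg:repair} in full. Assume that I1 and I2 hold before a repair. We check that each step can be carried out.

\emph{Step 1.} A survivor outside $G$ takes part in at most two merges of outer cells and one merge of an inner cell. A survivor in $G$ takes part in at most three merges. So each receives at most $3w<\eps/2$.

After this step, the hit class of level $\ell$ has fewer than $2^\ell$ split cells. Indeed, the owners of these cells are distinct, and each owned two split cells in hit classes of lower level. By I2 those classes had at most $\sum_{i<\ell}2^{i+1}<2^{\ell+1}$ split cells together.

\emph{Step 2.} Two neighbours $y,z$ on the path are at distance at most $s+1$ in the cyclic order. The servers that initially lack a given outer cell of $G$ form a cyclic interval of length $N-t$. At least $N-t-s-1\ge\beta N/2$ starting positions put both $y$ and $z$ in this interval. So at least $5N$ outer cells of $G$ were initially held by neither.

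Of these cells, at most $N$ were split before this repair, and fewer than $N$ are already reserved. At most $2s$ have been retired, since by I1 a departure retires at most two outer cells of each group. By \eqref{eq:received} and \eqref{eq:w}, each of $y,z$ has acquired at most $2c\mu/w\le4cKN\le N/2$ of the cells that are whole. Hence a suitable outer cell remains.

Now let $a\in G$ and $\ell=\ell(e,a)$. The hit class of level $\ell$ has $4\cdot2^\ell$ cells. At most $2^{\ell+1}$ were split before this repair, and fewer than $2^\ell$ are reserved for other servers. Server $a$ initially held none of the class, since it differs from $e$ in bit $\ell$. Step 3 never sends an inner cell into its own group, so $a$ can hold a cell of this class only if that cell was once reserved for $a$. This happens at most once for each earlier departure of a server $e'\in G$ with $\ell(e',a)=\ell$, and thus fewer than $2^\ell$ times. Hence a suitable inner cell remains. The choice of its anchor excludes at most $s+t+g+5g<N$ servers.

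\emph{Step 3.} The non-main data on $e$ have size at most $(\rho+\delta+2c)\mu\le2\rho\mu$. By \eqref{eq:epsrange}, at most $4\rho N=\beta N/5$ survivors can receive $\eps/2$ or more in Steps 1 and 3. The number of servers excluded as the recipient of a cell is thus at most
\[
s+(t+1)+\beta N/5+6g<N .
\]
After this step each survivor has received at most $\eps/2+w$.

\emph{Step 4.} The anchors are distinct, so the tree has maximum degree at most three. After this step each survivor $a$ has received at most $\eps/2+4w\le\eps$. Let $x_a\in[0,\eps]$ be the amount that it still needs. By construction, $x_a$ is a multiple of $w$ for every $a$ other than the root. Server $e$ held exactly $(n-1)\eps$, and only its main cells are still unassigned. So $\sum_ax_a$ is $w$ times the number of these cells, and the need of the root is also a multiple of $w$.

\emph{Step 5.} Take the main cells on $e$ as sources with supply $1$, and the survivors as sinks with integer demands $x_a/w$. Since $x_a\le\eps$, Lemma~\ref{lem:hall} gives Hall's condition for sets of fewer than $t$ sinks. Any other set of sinks is adjacent to all sources. An integral solution completes the repair without cutting a main cell.

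It remains to check the invariants. The split outer cells of $G$ now correspond to distinct edges of the path. For any other group, each split outer cell keeps its ends or is retired. This gives I1.

The hit class of level $\ell$ had fewer than $2^\ell$ split cells after Step 1 and gains at most $2^\ell$. A survivor $a$ becomes an owner only in the hit class of level $\ell(e,a)$, where any cell that it owned has been merged. No other class gains a split cell. Anchors are kept distinct and outside their groups in Steps 2 and 3. This gives I2.

Every cell of the initial placement has at most two parts at all times. By Lemma~\ref{lem:initial} and \eqref{eq:w},
\[
v\le2(1/w+N)\le(4K+2)N^2/t .
\]
\end{IEEEproof}

\subsection{An Example}

Let $N=4$ and $t=2$. The smallest tactical configuration has the replica sets $\{1,2\}$ and $\{3,4\}$. It admits no repair when server $4$ leaves. Server $3$ must receive $\eps=1/6$, but it already holds everything that server $4$ held.

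Take instead $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{1,4\}$, each of size $1/4$. When server $4$ leaves, make the following moves.
\begin{center}
\begin{tabular}{cccc}
\hline
Old set & Amount & Recipient & New set\\
\hline
$\{3,4\}$ & $1/6$ & $1$ & $\{1,3\}$\\
$\{3,4\}$ & $1/12$ & $2$ & $\{2,3\}$\\
$\{1,4\}$ & $1/6$ & $3$ & $\{1,3\}$\\
$\{1,4\}$ & $1/12$ & $2$ & $\{1,2\}$\\
\hline
\end{tabular}
\end{center}
The result has three subfiles of size $1/3$ and is the placement in the example of \cite{ss}. Here the repair reduces $v$, because moved pieces join each other and join existing subfiles. A lower bound has to control both effects.

\section{Performance of the Proposed Scheme}\label{sec:performance}

\subsection{A lower bound for all strategies}

We show that when there are few subfiles, some departure forces many more.

\begin{lemma}\label{lem:step}
Consider a balanced placement on $n>t$ servers with $v$ subfiles. Suppose that some pairs $(S,e)$, with $S$ a replica set and $e\in S$, are \emph{marked} so that
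\begin{enumerate}
\item[(i)] each $(t-1)$-set equals $S-e$ for at most $j$ marked pairs;
\item[(ii)] the sum of $\alpha(S)$ over the marked pairs is at least $pt$.
\end{enumerate}
Then there is a server after whose departure every repair has at least
\[
v+p(n-1)-(j+2)tv/n
\]
subfiles.
\end{lemma}

\begin{IEEEproof}
For a server $e$, let $\deg(e)$ be the number of replica sets containing $e$. Let $m(e)$ be the sum of $\alpha(S)$ over the marked pairs $(S,e)$. Let $q(e)$ be the number of replica sets that contain $S-e$ for some marked pair $(S,e)$.

Fix any repair after $e$ leaves. By \eqref{eq:eps}, the data counted in $m(e)$ go to at least $m(e)/\eps$ distinct survivors. For each such survivor $a$, choose one marked $(S,e)$ that sends data to $a$. Draw an edge labelled $a$ from the source $S$ to the target $S-e+a$.

This graph is a forest. Crossing the edge labelled $a$ changes whether the current set contains $a$, and no other edge does so. That edge therefore lies on no cycle. As there are at most $\deg(e)$ sources, there are at least $m(e)/\eps-\deg(e)$ distinct targets.

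At most $q(e)$ of the targets were replica sets already, and the $v-\deg(e)$ replica sets avoiding $e$ persist. So the repair has at least
\begin{equation}\label{eq:gain}
v+m(e)/\eps-2\deg(e)-q(e)
\end{equation}
subfiles. We have $\sum_e\deg(e)=tv$, and $\sum_em(e)\ge pt$ by (ii). Each replica set has $t$ facets, so (i) gives $\sum_eq(e)\le jtv$. Averaging \eqref{eq:gain} over $e$ proves the lemma.
\end{IEEEproof}

To find a marking we use an elementary relative of the Kruskal--Katona theorem.

\begin{lemma}\label{lem:pascal}
Let $\Hc$ be a nonempty family of $t$-sets. Suppose that every member has at least $h$ facets that each lie in at least $j$ other members. Then $|\Hc|\ge\binom{h+j}{j}$.
\end{lemma}

\begin{IEEEproof}
We use induction on $h+j$. The cases $h=0$ and $j=0$ are trivial. Otherwise $|\Hc|\ge2$, so some element $y$ lies in some members but not in all.

The members containing $y$ satisfy the hypothesis with $(h-1,j)$, since every facet of such a member $S$ except $S-y$ contains $y$. The members avoiding $y$ satisfy it with $(h,j-1)$, since each of their facets $B$ loses at most the member $B+y$. Hence
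\[
|\Hc|\ge\binom{h-1+j}{j}+\binom{h+j-1}{j-1}=\binom{h+j}{j}.
\]
\end{IEEEproof}

\begin{theorem}[Unavoidable fragmentation]\label{th:lower}
Let $t\ge2$ and $1\le s\le\min\{N/2,N-t\}$.
\begin{enumerate}
\item[(a)] If $j$ is a positive integer with $\binom{\lceil t/2\rceil+j}{j}\ge N^2$, then
\[
v^*(N,t,s)\ge\min\Big\{\frac{sN}{8},\ \frac{N^2}{16(j+2)t}\Big\}.
\]
\item[(b)] There is $c_t>0$, depending only on $t$, such that
\[
v^*(N,t,s)\ge c_t\min\{sN,\ N^{2-1/t}\}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix a strategy. Before each of the $s$ departures we have $n-1\ge N/2$. We choose the departures one at a time by Lemma~\ref{lem:step}.

The markings are obtained by deleting the members of a family of replica sets one by one. When $S$ is deleted, we mark $(S,e)$ if $S-e$ lies in fewer than $j$ other remaining members. A given $(t-1)$-set is then marked only with the last $j$ members containing it, so (i) holds.

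(a) Suppose that $v\le N^2/(16(j+2)t)$, and put $h=\lceil t/2\rceil$. Then $v<\binom{h+j}{j}$. By Lemma~\ref{lem:pascal}, every nonempty subfamily has a member with at most $h-1$ facets lying in $j$ or more other members. Always deleting such a member marks at least $t-h+1\ge t/2$ pairs for each replica set. So (ii) holds with $p=1/2$, and some departure raises $v$ by at least $N/4-N/8=N/8$.

Thus $v$ either exceeds $N^2/(16(j+2)t)$ at some stage, or grows by at least $N/8$ at each of the $s$ departures.

(b) Suppose that $v\le c_tN^{2-1/t}$, where $c_t\le1/(8t)$. Call a server \emph{busy} if it lies in more than $2t^2v/n$ replica sets. At most $n/(2t)$ servers are busy, and together they store at most $1/2$. Let $\Hc$ be the family of replica sets with no busy server. Then $\sum_{S\in\Hc}\alpha(S)\ge1/2$, and each server lies in at most $4t^2N^{1-1/t}$ members of $\Hc$.

Choose an integer $j=O_t(N^{1/t})$, independent of $c_t$, with
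\[
\binom{t-1+j}{j}\ge\frac{j^{t-1}}{(t-1)!}>4t^2N^{1-1/t}.
\]
Every nonempty subfamily of $\Hc$ has a member with a facet lying in fewer than $j$ other members. Otherwise take a server $y$ in one of its members. The members containing $y$ would satisfy Lemma~\ref{lem:pascal} with $h=t-1$, contrary to the choice of $j$.

So we can mark at least one pair for each member of $\Hc$, and (ii) holds with $p=1/(2t)$. Some departure raises $v$ by at least
\[
\frac{N}{4t}-2(j+2)t\,c_tN^{1-1/t}\ge\frac{N}{8t},
\]
provided that $c_t$ is small enough. We conclude as in (a).
\end{IEEEproof}

\begin{corollary}[Optimal order]\label{cor:main}
Fix $\beta>0$. Let $2\le t\le(1-\beta)N$ and $1\le s\le c(\beta)N$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $t\ge N^\gamma$ for a fixed $\gamma>0$, then
\[
v^*(N,t,s)=\Theta\big(N\min\{s,N/t\}\big).
\]
\item[(b)] If $t\ge\log_2N$, then Theorem~\ref{th:upper} is optimal within a factor $O(\log N)$.
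\item[(c)] If $t$ is fixed and $s\le N^{1-1/t}$, then $v^*(N,t,s)=\Theta(sN)$.
\item[(d)] If $s\to\infty$, then $v^*(N,t,s)=O(N)$ if and only if $t=\Omega(N)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The upper bounds are Theorem~\ref{th:upper}. For (a), use Theorem~\ref{th:lower}(a) with $j=\lceil3/\gamma\rceil$, noting that $(t/2)^j/j!\ge N^2$ for large $N$. For (b), take $j=16h_0$ with $h_0=\lceil\frac12\log_2N\rceil$, so that $\binom{h_0+j}{h_0}\ge16^{h_0}\ge N^2$. Part (c) follows from Theorem~\ref{th:lower}(b).

For (d), part (a) covers $t\ge N^{1/4}$. For smaller $t$ we have $v^*=\Omega(\min\{sN,N^{5/4}\})$. This follows from Theorem~\ref{th:lower}(a) with $j=\lceil3\sqrt N\rceil$ when $t\ge7$, and from Theorem~\ref{th:lower}(b) when $t\le6$.
\end{IEEEproof}

\subsection{Placements that ignore history}

Algorithm~\ref{alg:repair} recuts cells and depends on the order of departures. Schemes such as consistent hashing \cite{karger} do neither. Call a strategy \emph{memoryless} if it cuts the file once into $v$ pieces, of arbitrary sizes, and the replica set $C_i(E)$ of piece $i$ depends only on the set $E$ of absent servers. As no survivor discards data,
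\begin{equation}\label{eq:mono}
C_i(D)\setminus E\subseteq C_i(E)\quad\text{for }D\subseteq E,\ |E|\le s.
\end{equation}

The analogous rules for $t=1$ and $s=N-1$ are the min-wise independent families, for which Broder \textit{et al.} \cite{broder} proved exponential lower bounds. The next theorem shows that replication does not remove this obstacle. Counts like the one in its proof are familiar from LP-type problems \cite{gw}.

\begin{theorem}[Memoryless strategies]\label{th:memoryless}
For $1\le s\le N-t$, the number of pieces of a memoryless strategy satisfies
\[
v\ge\frac{N-s}{s}\cdot\frac{\binom Ns}{\binom{t+s-1}{s}}
\ge\frac{N-s}{s}\Big(\frac{N}{t+s-1}\Big)^{s}.
\]
\end{theorem}

\begin{IEEEproof}
Call $E$ \emph{tight} for piece $i$ if $e\in C_i(E-e)$ for every $e\in E$. Let $f(t,s)$ be the largest number of tight $s$-sets for a single rule $C$ that assigns $t$-sets and satisfies \eqref{eq:mono}. Then $f(t,0)=1$, and $f(0,s)=0$ for $s\ge1$.

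For $t,s\ge1$ pick $y\in C(\emptyset)$. If a tight set $E$ contains $y$, then $E-y$ is tight for the rule $D\mapsto C(D+y)$ on the other servers. If it avoids $y$, then it is tight for the rule $D\mapsto C(D)-y$ on those servers. So $f(t,s)\le f(t,s-1)+f(t-1,s)$, which gives $f(t,s)\le\binom{t+s-1}{s}$.

Now fix an $s$-set $E$ and a server $a\notin E$. When $D\subseteq E$ is absent, $a$ stores $t/(N-|D|)$, and
\begin{equation}\label{eq:alt}
\sum_{D\subseteq E}\frac{(-1)^{s-|D|}\,t}{N-|D|}=\frac{t\,s!}{N(N-1)\cdots(N-s)}\ne0 .
\end{equation}
Hence some piece $i$ has
\[
\sum_{D\subseteq E}(-1)^{s-|D|}\,\mathbf 1[a\in C_i(D)]\ne0 .
\]
The indicator is nonconstant, and it is monotone in $D$ by \eqref{eq:mono}. So $a$ lies in $C_i(E)\setminus C_i(\emptyset)$, a set of at most $s$ servers.

Moreover, $E$ is tight for $i$. If $e\in E$ were not in $C_i(E-e)$, then \eqref{eq:mono} would give $e\notin C_i(D)$, and hence $C_i(D+e)=C_i(D)$, for all $D\subseteq E-e$. The terms of the sum would then cancel in pairs.

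So each piece accounts for at most $s\binom{t+s-1}{s}$ of the $(N-s)\binom Ns$ pairs $(E,a)$. This proves the first inequality. The second follows by comparing the two binomial coefficients factor by factor.
\end{IEEEproof}

\begin{remark}\label{rem:equal}
If the file is cut once into $v$ \emph{equal} pieces, using the history does not help. Then $tv/n$ is an integer for all $N-s\le n\le N$, so $v$ times \eqref{eq:alt} is a positive integer. Hence $v\ge\frac Nt\binom{N-1}{s}$.
\end{remark}

Table~\ref{tab:compare} summarizes the case of fixed $\mu$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Subpacketization for fixed $\mu<1$ and $s=\lfloor cN\rfloor$}
\label{tab:compare}
\centering
\begin{tabular}{|l|c|}
\hline
Scheme or class of schemes & Subpacketization\\
\hline
Tactical configuration \cite{ss}, no departures & $N/\gcd(N,t)$\\
\hline
All $t$-sets \cite{attia}, with uniform repair & $\binom Nt$\\
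\hline
Cut once into equal pieces (Remark~\ref{rem:equal}) & $2^{\Omega(N)}$\\
\hline
Memoryless, any sizes (Theorem~\ref{th:memoryless}) & $2^{\Omega(N)}$\\
\hline
Proposed scheme (Theorem~\ref{th:upper}) & $O(N)$\\
\hline
Every strategy (Theorem~\ref{th:lower}) & $\Omega(N)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We determined the order of the subpacketization needed to keep an uncoded PIR system at capacity with minimum data movement, for $N^\gamma\le t\le(1-\beta)N$ and $s\le c(\beta)N$. It grows by $\Theta(N)$ per departure until it reaches $\Theta(N/\mu)$, and then it need not grow further. Two ranges are left open. For fixed $t$ and $s=\lfloor cN\rfloor$, our bounds $\Omega(N^{2-1/t})$ and $O(N^2)$ do not meet. Also, the constant $c$ in our construction is small, and we do not know whether $O(N^2/t)$ subfiles suffice when the cluster shrinks all the way to $t$ servers.

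\begin{thebibliography}{13}

\bibitem{chor}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995, pp.~41--50.

\bibitem{sun}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{attia}
M.~A. Attia, D.~Kumar, and R.~Tandon, ``The capacity of private information retrieval from uncoded storage constrained databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~11, 2020. arXiv:1805.04104.

\bibitem{woolsey}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``Uncoded placement with linear sub-messages for private information retrieval from storage constrained databases,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~10, 2020.

\bibitem{ss}
M.~Shrivastava and P.~Sarvepalli, ``Capacity achieving uncoded PIR protocol based on combinatorial designs,'' arXiv:2103.09804, 2021.

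\bibitem{zhu}
J.~Zhu, Q.~Yan, X.~Tang, and Y.~Miao, ``Capacity-achieving private information retrieval schemes from uncoded storage constrained servers with low sub-packetization,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~8, 2021. arXiv:2102.08058.

\bibitem{kln}
P.~Krishnan, V.~Lalitha, and L.~Natarajan, ``Coded data rebalancing: Fundamental limits and constructions,'' in \emph{Proc. IEEE ISIT}, 2020.

\bibitem{cvk}
A.~Chandramouli, A.~Vaishya, and P.~Krishnan, ``Coded data rebalancing for distributed data storage systems with cyclic storage,'' in \emph{Proc. IEEE ITW}, 2022.

\bibitem{dau}
S.~H. Dau, R.~Gabrys, Y.-C. Huang, C.~Feng, Q.-H. Luu, E.~J. Alzahrani, and Z.~Tari, ``Transition waste optimization for coded elastic computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~7, 2023.

\bibitem{mcn}
R.~McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Science}, vol.~6, no.~1, 1959.

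\bibitem{karger}
D.~Karger, E.~Lehman, T.~Leighton, R.~Panigrahy, M.~Levine, and D.~Lewin, ``Consistent hashing and random trees: Distributed caching protocols for relieving hot spots on the World Wide Web,'' in \emph{Proc. ACM STOC}, 1997.

\bibitem{broder}
A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher, ``Min-wise independent permutations,'' \emph{J. Comput. Syst. Sci.}, vol.~60, no.~3, 2000.

\bibitem{gw}
B.~G\"artner and E.~Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, 2001.

\end{thebibliography}

\end{document}
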